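# Decision Criteria that Preserve the Complexity of Project Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of projects with independent, finitely supported returns, when the constraints are accessed through a solver for the deterministic problem. The entropic satisficing measure is known to be tractable in this setting. We determine which other criteria are. For every monotone, continuous and risk averse criterion, the best additive loss that can be guaranteed in polynomial time, relative to portfolios of bounded mean and risk, equals a quantity that we call the blending gap. One algorithm, which outputs a shortlist of portfolios, approaches this loss for all such criteria. Any smaller loss requires exponentially many calls to the solver, and is NP-hard to guarantee even when the deterministic problem is easy. We then apply this threshold to models based on concave utilities of at most exponential growth. Among the satisficing measures that they generate, the entropic measure is the only nontrivial one with an approximation scheme, unless P = NP. Among rank-dependent models with strictly increasing utility and Hölder continuous probability weighting, the gap is zero exactly when the utility is linear or exponential and the weighting is a convex quadratic. This family contains the mean-Gini model. We give an efficient approximation scheme for it that needs no bound on mean or risk.

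*Key words and phrases:* project selection; satisficing; rank-dependent utility; mean-Gini model; approximation threshold.

## 1 Introduction

A company that selects projects under uncertainty must first choose a criterion for comparing random returns. This choice has computational consequences. The company may have a good solver for the *nominal problem*, in which returns are known, and yet be unable to use it once risk enters the objective. It is therefore important to know which attitudes to risk are compatible with such a solver.

Hall et al. (2009, 2015) adopt the entropic satisficing measure of Brown and Sim (2009), which is the reciprocal of the riskiness index of Aumann and Serrano (2008). They show that, for independent projects without interactions, it can be maximized by binary search over nominal problems. They set aside general expected utility and rank-dependent utility (Quiggin 1982), partly on computational grounds. They also observe that the mean-Gini model (Shalit and Yitzhaki 1984, Ringuest et al. 2004) is not known to be easy to optimize. This leaves open whether the entropic criterion is one convenient choice among many, or is forced by tractability.

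Several results single out exponential utility through additivity. Loui (1983) uses this property for shortest paths. Cominetti and Torrico (2016) show that additive consistency characterizes the entropic risk measure within several classes, and Mu et al. (2024) characterize all monotone statistics that are additive over independent sums. These results explain when one linear problem suffices, but they do not exclude other algorithms. Camara (2022) uses tractability as an axiom in a different model, where it implies narrow bracketing of choices.

Li and Deshpande (2019) and Li and Yuan (2013) give approximation schemes for broad classes of utilities. They need a pseudopolynomial algorithm that finds a solution of *exactly* a given weight, and this is not available for problems such as minimum cut. Liu (2026) treats expected top-$k$ sums under that assumption, or under a fixed number of packing constraints. With only a nominal solver, Nikolova (2010) handles criteria based on the mean and standard deviation. In robust optimization, Bertsimas and Sim (2003) give an uncertainty set that preserves nominal complexity, and Buchheim (2020) shows that general sets do not.

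In this paper, we settle the question for independent returns and additive approximation on a bounded scale. Theorem 1 gives the exact approximation threshold of every monotone, continuous and risk averse criterion. Theorem 5 and Corollary 1 show that the entropic measure is forced among satisficing measures generated by a concave utility. Theorem 6 shows that additivity is nevertheless not necessary for tractability: among the rank-dependent models that we consider, exactly a two-parameter family is tractable. It contains both the entropic certainty equivalent and the mean-Gini model. All lower bounds concern the worst case over feasible sets.

We use several ideas from elsewhere. The Poisson approximation of small items follows Li and Yuan (2013). Pomatto et al. (2020) show that independent noise can create stochastic dominance. Hidden solutions are used against linear optimization oracles by Lee et al. (2009), and list decoding is used to convert oracle bounds into NP-hardness by Dobzinski and Vondrák (2012). The form of Theorem 1, in which every gap example of one algorithm yields a hardness result, is modeled on Raghavendra (2008).

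This paper is organized as follows. Section 2 defines the model and states the threshold. Section 3 describes the algorithm, and Section 4 proves the lower bounds. Section 5 identifies the tractable criteria in the standard families. Section 6 gives a faster algorithm for the rank-dependent ones. Section 7 concludes.

## 2 Model and Main Result

There are $n$ projects and a nonempty set $\mathcal S\subseteq\{0,1\}^n$ of feasible portfolios. The returns $\tilde r_1,\dots,\tilde r_n$ are independent. Each is given by a finite list of rational values and probabilities. Portfolio $s$ returns $\tilde\pi(s)=\sum_i\tilde r_is_i$. Given a rational vector $w$, the *nominal oracle* returns a maximizer of $w's$ over $\mathcal S$.

Random variables that are added together are independent, unless stated otherwise. We write $X'$ for an independent copy of $X$, and $X\preceq Y$ for first order stochastic dominance of $X$ by $Y$. Fix $\kappa>0$, and let $\mathcal X$ be the set of distributions with $\mathbb Ee^{\kappa|X|}<\infty$.

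**Definition 1** A *criterion* is a function $V:\mathcal X\to\mathbb R$ with the following properties.

1. If $X\preceq Y$, then $V(X)\le V(Y)$.
2. If $X_m\to X$ in distribution and $\sup_m\mathbb Ee^{\kappa|X_m|}<\infty$, then $V(X_m)\to V(X)$.

It is *risk averse* if $V(X+W)\le V(X)$ for every independent $W\in\mathcal X$ with mean zero.

Each set $\{X:\mathbb Ee^{\kappa|X|}\le K\}$ is compact, so a criterion is uniformly continuous on it.

A *utility* is a nonconstant, nondecreasing, concave function $u:\mathbb R\to\mathbb R$ with $|u(x)|\le Ke^{K|x|}$ for some $K$. It is *linear or exponential* if it equals $c+bx$ or $c-be^{-\alpha x}$, with $b,\alpha>0$. A *weighting* is a nondecreasing, Hölder continuous function $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. Let $q_X(p)=\inf\{x:\Pr(X>x)\le p\}$. *Rank-dependent utility* is
$$U(X)=\int_0^1u(q_X(p))\,dg(p).$$
Expected utility is the case $g(p)=p$, and conditional value-at-risk has $u$ linear and $g$ piecewise linear. If $u$ takes both signs, its *shortfall criterion* is $\sup\{c:\mathbb Eu(X-c)\ge0\}$. All of these are criteria when $\kappa$ is large. This follows by dominated convergence from the bound $|q_X(p)|\le\kappa^{-1}\ln(\mathbb Ee^{\kappa|X|}/\min\{p,1-p\})$.

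An additive error needs a scale, which we impose on the benchmark portfolio only.

**Definition 2** A portfolio $s$ is *$B$-moderate* if $|\mathbb E\tilde\pi(s)|\le B$, $\operatorname{Var}\tilde\pi(s)\le B^2$, and $|\tilde r_i-\mathbb E\tilde r_i|\le B$ for each selected project. A loss $\ell$ is *attainable* for $V$ if, for every $B$, some oracle-polynomial algorithm outputs a list $\mathcal L\subseteq\mathcal S$ such that
$$\max_{s\in\mathcal L}V(\tilde\pi(s))\ge V(\tilde\pi(s^*))-\ell\qquad\text{for all $B$-moderate }s^*\in\mathcal S.$$
The criterion is *complexity preserving* if every $\ell>0$ is attainable.

Allowing a list separates the search for portfolios from the evaluation of $V$, and it strengthens the lower bounds. The returns of $B$-moderate portfolios satisfy $\mathbb Ee^{t(\tilde\pi-\mathbb E\tilde\pi)}\le\exp(e^{|t|B})$, so they lie in one compact set.

The threshold is defined through returns that can be divided into many small independent projects.

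**Definition 3** A *stream* is a pair $z=(c,\nu)$, where $c\in\mathbb R$ is its drift and $\nu$ is a finitely supported nonnegative function on $\mathbb R\setminus\{0\}$. Its return is $Z_z=c+\sum_yyP_y$, where the $P_y$ are independent Poisson variables with means $\nu(y)$. The *blending gap* of $V$ is
$$\Delta(V)=\sup\Big\{V(X+Z_z)-\max_{j}V(X+Z_{z_j})\ :\ X\in\mathcal X,\ z\in\operatorname{conv}\{z_1,\dots,z_q\}\Big\}\in[0,\infty].$$

Note that $Z_{z+z'}$ is distributed as $Z_z+Z_{z'}$. Thus $\Delta(V)$ is the most that can be gained by blending several types of small projects, instead of specializing in the best type.

**Theorem 1** *Let $V$ be a criterion.*

*(a) If $V$ is risk averse, then every loss greater than $\Delta(V)$ is attainable. The algorithm depends on $V$ only through an accuracy parameter.*

*(b) No loss less than $\Delta(V)$ is attainable. For some $B$, guaranteeing such a loss requires $2^{\Omega(n)}$ oracle calls or list entries, even with randomization. It is also NP-hard on a class of instances whose nominal problem is polynomially solvable.*

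*In particular, a risk averse criterion is complexity preserving if and only if $\Delta(V)=0$.*

Parts (a) and (b) follow from Theorems 2 and 3, respectively.

## 3 Algorithm for a General Criterion

We replace each small project by a stream. The replacement must be accurate even for portfolios with very large variance, since the oracle may return them. We therefore establish stochastic dominance after adding a little noise, instead of bounding a distance.

Scale returns so that $B=1$. Fix a rational $\delta\in(0,1]$ and an integer $H$. Let $N$ be standard logistic. Write $D_i=\tilde r_i-\mathbb E\tilde r_i$ and $\sigma_i^2=\mathbb ED_i^2$. Project $i$ is *small* if $|D_i|\le1$ and $\sigma_i^2\le1/H$.

For a small project, round $D_i$ away from zero to a multiple $D_i^\circ$ of $1/H$. For each $y\in\{\pm1/H,\pm2/H,\dots,\pm1\}$, let $\nu_i(y)$ be $\mathbb E[D_i^2;D_i^\circ=y]/y^2$, rounded down to a multiple of $1/(nH^2)$. Put $\theta_i=\delta(\sigma_i^2+1/n)/4$. Choose $c_i$ so that the stream $z_i=(c_i,\nu_i)$ has mean return $\mathbb E\tilde r_i-\theta_i$.

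**Lemma 1** *There is an $H$, depending only on $\delta$, such that every small project satisfies*
$$\delta N+\tilde r_i-2\theta_i\ \preceq\ \delta N+Z_{z_i}\ \preceq\ \delta N+\tilde r_i .$$

Proof. We omit the index $i$, and let $K$ denote constants that depend only on $\delta$. Let $F$ and $f$ be the distribution function and density of $\delta N$. Then $f(x+y)\le e^{|y|/\delta}f(x)$, and $|F^{(k)}|\le Kf$ for $1\le k\le4$.

For smooth $G$, define
$$\Psi_G(x,y)=\int_0^1(1-t)G''(x-ty)\,dt,\qquad \mathcal AG(x)=\sum_y\nu(y)y^2\Psi_G(x,y).$$
Taylor's formula gives $\mathbb EF(x-D)=F(x)+\mathbb E[D^2\Psi_F(x,D)]$. For $|y|\le1$, both $|\Psi_F|$ and $|\partial_y\Psi_F|$ are at most $Kf(x)$. The two roundings therefore give
$$|\mathbb EF(x-D)-F(x)-\mathcal AF(x)|\le K(\sigma^2+1/n)f(x)/H.$$

Let $W_t$ be the return of the mean zero stream with intensities $t\nu$. Then $\frac{d}{dt}\mathbb EG(x-W_t)=\mathbb E\mathcal AG(x-W_t)$. Since $\sum_y\nu(y)y^2\le\sigma^2$, we have $|\mathcal A^2F|\le K\sigma^4f$, and $\mathbb Ee^{|W_t|/\delta}\le K$ for $t\le1$. Hence
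$$|\mathbb EF(x-W_1)-F(x)-\mathcal AF(x)|=\Big|\int_0^1(1-t)\,\mathbb E\mathcal A^2F(x-W_t)\,dt\Big|\le K\sigma^4f(x).$$
As $\sigma^2\le1/H$, the two displays imply
$$|\mathbb EF(x-W_1)-\mathbb EF(x-D)|\le K(\sigma^2+1/n)f(x)/H.$$
Moving $x$ by $\theta$ in either direction changes $\mathbb EF(x-D)$ by at least $\theta e^{-2/\delta}f(x)$. So, for $H\ge4Ke^{2/\delta}/\delta$,
$$\mathbb EF(x-D-\theta)\le\mathbb EF(x-W_1)\le\mathbb EF(x-D+\theta)\qquad\text{for all }x.$$
This is the claim, since $Z_z$ is distributed as $\mathbb E\tilde r-\theta+W_1$. □

**Algorithm Shortlist**

1. Compute $z_i$ for each small project.
2. Consider each set $T$ of fewer than $H$ projects that are not small, and each vector $\nu$ whose $2H$ entries are multiples of $1/(nH^2)$ in $[0,H^2]$. Solve
$$\max\sum_{i\text{ small}}c_ix_i\quad\text{s.t.}\quad x\in\operatorname{conv}\mathcal S,\quad\sum_{i\text{ small}}x_i\nu_i=\nu,\quad x_i=\mathbf 1\{i\in T\}\ \text{ for $i$ not small}.\tag{1}$$
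3. Whenever (1) is feasible, write an optimal solution as a convex combination of at most $n+1$ points of $\mathcal S$. Add these points to the list.

For a 0-1 polytope, linear optimization and separation are polynomially equivalent, and the decomposition in Step 3 takes oracle-polynomial time (Grötschel et al. 1988, Chapter 6). The algorithm is therefore polynomial for fixed $\delta$, although the degree grows quickly as $\delta$ decreases.

**Theorem 2** *Let $V$ be a risk averse criterion and let $\kappa\delta B<1$. For every $B$-moderate $s^*\in\mathcal S$, the list contains a portfolio $s$ with*
$$V(\tilde\pi(s))\ge V\big(\tilde\pi(s^*)+\delta B(N-1)\big)-\Delta(V).$$

Proof. Again take $B=1$. Let $T$ consist of the projects in $s^*$ that are not small. Each has variance above $1/H$, so $|T|<H$. Write $z(x)=\sum_{i\text{ small}}x_iz_i$. The intensity vector of $z(s^*)$ is among those in Step 2. Let $x$ be the corresponding solution of (1), and let $s^1,s^2,\dots$ be the points in its decomposition. They all agree with $s^*$ outside the small projects.

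Put $X=\delta N+\sum_{i\in T}\tilde r_i$. Dominance is preserved under the addition of an independent variable. We can thus apply Lemma 1 to one project at a time, using the same noise each time. Since $\sum_{i\text{ small}}2\theta_is_i^*\le\delta$,
$$\begin{aligned}V(\tilde\pi(s^*)+\delta N-\delta)&\le V(X+Z_{z(s^*)})\le V(X+Z_{z(x)})\\&\le\max_jV(X+Z_{z(s^j)})+\Delta(V)\\&\le\max_jV(\tilde\pi(s^j)+\delta N)+\Delta(V).\end{aligned}$$
The second inequality holds because $z(x)$ has the same intensities as $z(s^*)$ and at least its drift. Finally, risk aversion removes the noise from the last line. □

By uniform continuity, $V(\tilde\pi(s^*)+\delta B(N-1))\to V(\tilde\pi(s^*))$ as $\delta\to0$, uniformly over $B$-moderate portfolios. This proves Theorem 1(a).

## 4 Matching Lower Bounds

We show that every gain from blending can be hidden from the oracle. Risk aversion is not needed in this section.

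### 4.1 Instances built from streams

Let $X$ be finitely supported, and let $z_j=(c_j,\nu_j)$, $j=1,\dots,q$, be streams, all with rational data. Create one mandatory project with return $X$, and $m$ *slots*. In each slot, exactly one of $q$ candidate projects must be selected. The candidate of type $j$ returns $c_j/m+y$ with probability $\nu_j(y)/m$ for each $y$, and returns $c_j/m$ otherwise. A portfolio is a word $x$ of length $m$ over the $q$ types. Let $p_j(x)$ be the frequency of type $j$ in $x$.

For large $m$, all these portfolios are $B$-moderate for a fixed $B$. Moreover,
$$\max_x\Big|V(\tilde\pi(x))-V\big(X+Z_{\sum_jp_j(x)z_j}\big)\Big|\to0\qquad\text{as }m\to\infty.\tag{2}$$
Indeed, along any sequence of words with convergent frequencies, both returns have the same limit in distribution, by the Poisson limit theorem. Their exponential moments are bounded. The same argument shows that (2) holds uniformly after adding a bounded constant to both returns.

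A *decoy* is a word that differs from some constant word in at most $k$ slots, where $1\le k\le m$. The nominal objective has the form $w(x)=\sum_iw_i(x_i)$, up to a constant. We may assume that $\sum_jw_i(j)=0$ for each slot $i$. A best decoy can be found by sorting.

**Lemma 2** *Given $w$, we can compute in polynomial time vectors $\bar w_i\in[1-q,1]^q$ with $\sum_j\bar w_i(j)=0$, and a set of at most $qm$ words, with the following property. If $w(x)$ exceeds the value of every decoy, then $\sum_i\bar w_i(x_i)>k$, and $x$ agrees with some word of the set in more than $m/q+k/q^2$ slots.*

Proof. Let $b_i=\max_jw_i(j)\ge0$. Let $I$ contain $k$ slots with the largest $b_i$, and put $b=\min_{i\in I}b_i$. Consider the $q$ decoys that use a best type in each slot of $I$ and one common type elsewhere. Their average value is $\sum_{i\in I}b_i$. If $b=0$, no word has a greater value, and there is nothing to prove.

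Otherwise, set $\bar w_i=w_i/\max\{b,b_i\}$. Then $w_i(j)\le b\bar w_i(j)+(b_i-b)^+$, so
$$w(x)\le b\Big(\sum_i\bar w_i(x_i)-k\Big)+\sum_{i\in I}b_i .$$
This gives the first assertion.

The numbers $1/q+\bar w_i(j)/q^2$ form a distribution over the types in slot $i$. Sample all slots from these distributions by inverse transformation of a single uniform variable. At most $qm$ words can result. Their expected agreement with $x$ exceeds $m/q+k/q^2$. □

### 4.2 The threshold

We use the following result of Guruswami and Sudan (2000). For each prime $q$ and each $\beta>0$, there is an injective encoding of binary strings by words over $\mathbb F_q$ that is computable in polynomial time. Given any word, all strings whose encoding agrees with it in at least a fraction $1/q+\beta$ of the positions can be listed in polynomial time.

**Theorem 3** *Let $V$ be a criterion. Suppose that $z\in\operatorname{conv}\{z_1,\dots,z_q\}$ and*
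$$V(X+Z_z)>v_1>v_0>\max_jV(X+Z_{z_j}).$$
*Then, for some $B$, the following hold for instances in which every feasible portfolio is $B$-moderate.*

*(a) On a class with a polynomially solvable nominal problem, it is NP-hard to distinguish optimal value at least $v_1$ from optimal value at most $v_0$. It is also NP-hard to produce a list containing a portfolio of value above $v_0$ in the former case.*

*(b) An oracle algorithm that produces such a list with probability at least $1/2$ needs $2^{\Omega(n)}$ calls or list entries.*

Proof. By continuity, we may assume that $X$ is finitely supported and that all data are rational. By repeating streams and perturbing the convex weights, we may also assume that $q$ is prime and that $z$ is the average of the $z_j$. Identify the types with $\mathbb F_q$.

By (2), there is a rational $\beta>0$ such that, for large $m$ and $k=\lceil\beta m\rceil$, every decoy has value at most $v_0$. Every word with equal type frequencies has value at least $v_1$. For a word $a$ of length $m/q$, the concatenation $\hat a=(a,a+1,\dots,a+q-1)$ has equal frequencies.

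(a) Given a Boolean formula, let the feasible portfolios be the decoys and the words $\hat a$, where $a$ encodes a satisfying assignment. We use the code above with parameter $\beta/q^2$. The optimal value is at least $v_1$ if the formula is satisfiable, and at most $v_0$ otherwise. A portfolio of value above $v_0$ reveals a satisfying assignment.

It remains to solve the nominal problem. Suppose $\hat a$ is better than all decoys. By Lemma 2, it agrees with one of the computed words in more than a fraction $1/q+\beta/q^2$ of the slots. The same is then true on one of its $q$ blocks. We therefore undo the shift on each block of each computed word, and apply list decoding. We keep the satisfying assignments that result, and compare their portfolios with the best decoy. This takes polynomial time.

(b) Let the feasible portfolios be the decoys and one word $\hat a$, with $a$ uniformly random. The oracle returns a canonical best decoy unless $\hat a$ is strictly better. For fixed $w$, the sum $\sum_i\bar w_i(\hat a_i)$ consists of $m/q$ independent terms, one for each symbol of $a$. Each has mean zero and absolute value at most $q^2$. By Lemma 2 and Hoeffding's inequality, the oracle returns $\hat a$ with probability $2^{-\Omega(m)}$.

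Fix the random bits of the algorithm, and consider its run when only decoys are returned. Each call departs from this run with probability $2^{-\Omega(m)}$. Each entry of its list equals $\hat a$ with probability at most $q^{-m/q}$. Since $n=qm+1$, a union bound completes the proof. □

If $\ell<\Delta(V)$, we can choose $v_1-v_0>\ell$ in Theorem 3. This proves Theorem 1(b).

### 4.3 Prerequisite constraints

The boundary $\Delta(V)=0$ also appears under ordinary project constraints. In a *prerequisite instance*, there is one mandatory project, and exactly one of two candidates is selected in each slot. There are also optional bonus projects with nonnegative deterministic returns. Each bonus project requires the second candidate in a specified set of slots. The nominal problem is a maximum closure problem, which is solved by one minimum cut (Picard 1976).

We use a consequence of the quasi-random PCP theorem of Khot (2006). For each $\epsilon>0$, there are an integer $d$, constants $0\le p_1<p_0\le1$, and a randomized reduction with the following properties. It maps a formula of size $L$, in time $2^{O(L^\epsilon)}$, to a family of $d$-tuples from $\{1,\dots,m\}$ in which each coordinate is uniformly distributed. With high probability, if the formula is satisfiable, then some set of size $m/2$ contains at least a fraction $p_0$ of the tuples. If it is not, then every such set contains at most a fraction $p_1$.

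**Theorem 4** *If a criterion $V$ with $\Delta(V)>0$ is complexity preserving on prerequisite instances, then SAT has randomized algorithms with running time $2^{O(L^\epsilon)}$ for every $\epsilon>0$.*

Proof. Since $\Delta(V)>0$, quasiconvexity fails on a segment. Thus, for some $X_t=X+Z_{(1-t)z_0+tz_1}$, $t^\circ$ and $v$, we have $V(X_{t^\circ})>v>\max\{V(X_0),V(X_1)\}$. We first create a strict peak.

Choose $c_0>0$ with $V(X_0+c_0)<v$ and $V(X_1+c_0)<v$. Let
$$A=\{(t,c)\in[0,1]\times[-c_0,\infty):V(X_t-c)\ge v\}.$$
This set is closed. It is also bounded. Indeed, $V(-M)\le V(\max\{X_0,-M\})<v$ for large $M$, and $X_t-c\preceq\max\{X_t-c,-M\}$, which tends to $-M$ as $c\to\infty$.

For all but countably many $b$, the function $c-bt$ has a unique maximizer $(t^*,c^*)$ on $A$, and $0<t^*<1$. Take such a $b$ with $|b|<c_0$. The line $c^*+b(t-t^*)$ is nonnegative at $t^\circ$, so it exceeds $-c_0$ on $[0,1]$. Subtract this line from the drift, and restrict to a subsegment with midpoint $t^*$. After reparametrization,
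$$V(X_{1/2})\ge v,\qquad V(X_t-c)<v\quad\text{for all }c\ge0\text{ with }(t,c)\ne(1/2,0).$$

Fix $\epsilon$, and put $p=(p_0+p_1)/2$ and $\beta=(p-p_1)/(2d)$. By compactness, there are $\eta,\gamma>0$ such that
$$V(X_t+\eta)\le v-3\gamma\ \text{ if }|t-1/2|\ge\beta,\qquad V(X_t-\eta(p_0-p))\le v-3\gamma\ \text{ for all }t.$$
Use the $m$ slots of Section 4.1, with types $z_0,z_1$ and mandatory return $X-\eta p_0$. For each tuple, add a bonus project that requires type $z_1$ in its slots. The bonuses are equal and sum to $\eta$.

Consider a portfolio with a fraction $t$ of slots of type $z_1$ and a fraction $f$ of the bonuses. After rational approximation of the data, (2) shows that its value is within $\gamma$ of $V(X_t+\eta(f-p_0))$ for large $m$. A satisfiable formula therefore gives a portfolio of value at least $v-\gamma$.

Any portfolio of value above $v-2\gamma$ has $|t-1/2|<\beta$ and $f>p$. This is impossible for an unsatisfiable formula, because then $|t-1/2|<\beta$ implies $f\le p_1+d\beta<p$. Hence we can decide satisfiability by inspecting $t$ and $f$ on a list with loss $\gamma/2$. □

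## 5 The Complexity Preserving Criteria

We now solve the equation $\Delta(V)=0$ within the standard families. This equation implies
$$V(X+Z_{(z+z')/2})\le\max\{V(X+Z_z),V(X+Z_{z'})\}\qquad\text{for all }X,z,z'.\tag{3}$$
Property (3) is preserved under increasing affine transformations and pointwise limits of $V$.

### 5.1 Expected utility and satisficing measures

**Theorem 5** *Let $u$ be a utility that takes both signs and is neither linear nor exponential. Then there are streams $z,z'$ with*
$$\max\{\mathbb Eu(Z_z),\mathbb Eu(Z_{z'})\}<0<\mathbb Eu(Z_{(z+z')/2}).$$
*Consequently, an expected utility or shortfall criterion is complexity preserving if and only if its utility is linear or exponential.*

Proof. Let $G(z)=\mathbb Eu(Z_z)$. As a function of the drift, $G$ is concave, nondecreasing and takes both signs. It is therefore strictly increasing at its zero. So, if the required streams do not exist, then $\{z:G(z)<0\}$ is closed under midpoints. We show that $u$ is then linear or exponential.

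Fix finitely many jump sizes. The function $G$ is smooth in their intensities. At a point with positive intensities and $G=0$, its Hessian is nonnegative on the directions orthogonal to its gradient. Otherwise, two nearby points with $G<0$ would have this point as their midpoint. So the Hessian has at most one negative eigenvalue.

Let the intensities tend to zero, and adjust the drift to keep $G=0$. The drift tends to the zero $x_0$ of $u$. The Hessian tends to the form
$$Q(d)=\sum_{y,y'}d(y)d(y')\,u(x_0+y+y')\qquad\text{on vectors with }\sum_yd(y)=0,$$
where $y=0$ is included. Hence $Q$ is not negative definite on any plane.

Fix $h>0$, and let $k_h(x)=2u(x+h)-u(x)-u(x+2h)\ge0$. If $d$ is the combination of the vectors $\mathbf 1_{y_j+h}-\mathbf 1_{y_j}$ with coefficients $e_j$, then $Q(d)=-\sum_{j,l}e_je_lk_h(x_0+y_j+y_l)$. So every matrix $[k_h(x_j+x_l)]$ has at most one positive eigenvalue. The $2\times2$ case gives $k_h(2x)k_h(2y)\le k_h(x+y)^2$. As $k_h$ is continuous, it is log-concave.

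Suppose that $k_h(2x)>0$ for some $x$, and that $\ln k_h$ is not affine on $\mathbb R$. Then, for some $c$, the function $\bar k(y)=e^{cy}k_h(y)$ tends to zero as $|y|\to\infty$. Its matrices are congruent to those of $k_h$. At the four points $x\pm T$ and $x\pm3T$, its matrix tends, as $T\to\infty$, to two diagonal blocks of the form
$$\begin{pmatrix}0&\bar k(2x)\\\bar k(2x)&0\end{pmatrix}.$$
This gives two positive eigenvalues, a contradiction. Hence $k_h(x)=A_he^{-\alpha_hx}$ with $A_h\ge0$.

If $u$ is not linear, then $A_h>0$ for every $h$, by concavity. The identity $k_{2h}(x)=k_h(x)+2k_h(x+h)+k_h(x+2h)$ shows that $\alpha_h$ has one value $\alpha$ along $h=2^{-j}$. Since $k_h/h^2\to-u''$ in the sense of distributions, $-u''$ is a positive multiple of $e^{-\alpha x}$. As $u$ is nondecreasing, $\alpha>0$. Thus $u(x)=c+bx-Ae^{-\alpha x}$ with $A>0$.

Finally, take streams with one jump size. Then
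$$G(z)=c+b\,\mathbb EZ_z-Ae^{\Lambda(z)},\qquad\Lambda(z)=\ln\mathbb Ee^{-\alpha Z_z}.$$
Here $\mathbb EZ_z$ and $\Lambda(z)$ are linearly independent linear functions of the drift and the intensity. Suppose $b\ne0$. At a zero of $G$ with positive intensity, $\Lambda$ is not constant along the direction orthogonal to the gradient. So $G$ is strictly concave in that direction, which is again a contradiction. Hence $b=0$.

For the last assertion, note that a shortfall criterion has the same sign as $\mathbb Eu$, and that adding a constant to $u$ does not affect the gap of expected utility. Theorem 1(b) gives necessity. For linear or exponential $u$, both criteria are risk averse, and are monotone functions of a linear function of $z$. Their gap is zero. □

A utility with $u(0)=0$ that is positive somewhere generates the satisficing measure
$$\rho^u_\tau(X)=\sup\{\alpha>0:\mathbb Eu(\alpha(X-\tau))\ge0\},\qquad\sup\emptyset=0.$$
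A linear $u$ gives only the values $0$ and $\infty$. An exponential $u$ gives a multiple of the entropic satisficing measure, which binary search over nominal problems maximizes to any accuracy (Hall et al. 2009).

**Corollary 1** *For every other such $u$, there is a $\gamma>0$ for which it is NP-hard to distinguish $\max_s\rho_0^u(\tilde\pi(s))\ge1$ from $\max_s\rho^u_0(\tilde\pi(s))\le1-\gamma$. This holds with independent returns and a polynomially solvable nominal problem.*

Proof. Apply Theorems 5 and 3 to expected utility, with $v_0<0<v_1$. A portfolio of value at least $v_1$ has $\rho_0^u\ge1$. By uniform continuity, there is a $\gamma>0$ such that every $B$-moderate portfolio of value at most $v_0$ has $\mathbb Eu((1-\gamma)\tilde\pi)<0$. The function $\alpha\mapsto\mathbb Eu(\alpha\tilde\pi)$ is concave and vanishes at zero. It is therefore negative for all $\alpha\ge1-\gamma$. □

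### 5.2 Rank-dependent utility

Let $g_\lambda(p)=(1-\lambda)p+\lambda p^2$, with $\lambda\in[0,1]$. Under this weighting,
$$U(X)=(1-\lambda)\mathbb Eu(X)+\lambda\mathbb Eu(\min\{X,X'\})=\mathbb Eu(X)-\tfrac\lambda2\mathbb E|u(X)-u(X')|.\tag{4}$$
This criterion is risk averse, since $u(\min\{x,x'\})$ is concave. Let $C_{\alpha,\lambda}=u^{-1}(U)$ be its certainty equivalent for $u(x)=-e^{-\alpha x}$, or for $u(x)=x$ if $\alpha=0$. Then $C_\alpha=C_{\alpha,0}$ is the entropic certainty equivalent, and $C_{0,\lambda}$ is the mean-Gini criterion.

Define $\omega(\xi)=(\xi^2+\alpha^2/4)^{1/2}$, the measure $d\mu=d\xi/(2\pi\omega(\xi)^2)$ on $\mathbb R$, and
$$h_X(\xi)=\frac{|\mathbb Ee^{(-\alpha/2+\mathrm i\xi)X}|^2}{\mathbb Ee^{-\alpha X}}\in[0,1],\qquad\Gamma(X)=\int(1-h_X)\,d\mu .$$
Note that $h_{X+Y}=h_Xh_Y$. Let $\phi(\gamma)=\alpha^{-1}\ln(1+\lambda\alpha\gamma)$, with $\phi(\gamma)=\lambda\gamma$ if $\alpha=0$.

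**Lemma 3** *We have $C_{\alpha,\lambda}(X)=C_\alpha(X)-\phi(\Gamma(X))$, and $C_{\alpha,\lambda}(X+Z_z)$ is convex in $z$. Moreover,*
$$\alpha\Gamma(X)\le1,\qquad|h_X'|\le2\Gamma(X),\qquad1-h_X\le3\Gamma(X)\,\omega .$$

Proof. Let $L=e^{-\alpha X}/\mathbb Ee^{-\alpha X}$, and define $L'$ from $X'$ in the same way. Then $h_X(\xi)=\mathbb E[\sqrt{LL'}\cos\xi(X-X')]$.

For $\alpha>0$, we use the classical formula $\alpha\int\cos(\xi y)\,d\mu=e^{-\alpha|y|/2}$. It gives
$$\alpha\Gamma=1-\mathbb E\min\{L,L'\}=\tfrac12\mathbb E|L-L'|.$$
For $\alpha=0$, the formula $\int(1-\cos\xi y)\,d\mu=|y|/2$ gives $\Gamma=\frac12\mathbb E|X-X'|$. In both cases the identity follows from (4), and $\alpha\Gamma\le1$.

Next, $C_\alpha(X+Z_z)$ is affine in $z$, and $h_{Z_z}(\xi)$ is the exponential of a linear function of $z$. So $\Gamma(X+Z_z)$ is concave in $z$. Since $\phi$ is concave and nondecreasing, convexity follows.

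The inequality $\sqrt{LL'}\,|\ln L-\ln L'|\le|L-L'|$ gives $|h_X'|\le\mathbb E\sqrt{LL'}|X-X'|\le2\Gamma$, and this is immediate when $\alpha=0$. Also, $1-h_X(0)\le1-\mathbb E\min\{L,L'\}=\alpha\Gamma$. Hence $1-h_X(\xi)\le\Gamma(\alpha+2|\xi|)\le3\Gamma\omega(\xi)$. □

**Theorem 6** *Rank-dependent utility, with a strictly increasing utility $u$ and a weighting $g$, is complexity preserving if and only if $u$ is linear or exponential and $g=g_\lambda$ for some $\lambda\in[0,1]$.*

Proof. Sufficiency follows from Lemma 3 and Theorem 1(a). For necessity, Theorem 1(b) shows that $U$ satisfies (3). We proceed in four steps. Write $Y_g(X)=\int q_X\,dg$.

*Step 1: removing the utility.* Let $u$ be differentiable at $x_0$. By concavity, $u'(x_0)>0$. If $X$ has some exponential moment, then dominated convergence gives
$$\frac{U(x_0+\epsilon X)-u(x_0)}{\epsilon u'(x_0)}\to Y_g(X)\qquad\text{as }\epsilon\downarrow0 .$$
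Scaled streams are streams, so $Y_g$ satisfies (3) for all such $X$. Since $Y_g(X+c)=Y_g(X)+c$, we can change the drift of $z'$ to equalize the two terms on the right of (3). It follows that $Y_g(X+Z_z)$ is midpoint convex in $z$.

*Step 2: smoothing the weighting.* Fix $0<a<a+b<1$, and let $\psi(p)=g(a+bp)$. Let $X=X_0+\delta N$, where $X_0$ is bounded. Choose $c$ with $(1-b)\Pr(N+c>0)=a$. Let $X_L$ equal $X$ with probability $b$, and $L(N+c)$ otherwise. For the return $Z$ of any stream, we claim that, as $L\to\infty$,
$$Y_g(X_L+Z)-Y_g(X_L)\to\big(g(a)+1-g(a+b)\big)\mathbb EZ+Y_\psi(X+Z)-Y_\psi(X).\tag{5}$$

We first dominate the integrands. Shifting the argument of the logistic distribution function by $t$ changes both it and its complement by factors in $[e^{-|t|},e^{|t|}]$. So adding $Z$ to $LN$ changes the odds of any event $\{LN\le x\}$ by a factor of at most $(\mathbb Ee^{|Z|/L})^2$. For $L\ge\delta$, this is at most $e^{C/L}$, where $C=2\delta\ln\mathbb Ee^{|Z|/\delta}$. Hence $LN-C\preceq LN+Z\preceq LN+C$. This applies to both components of $X_L$, and gives $|q_{X_L+Z}-q_{X_L}|\le C$.

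Now we find the pointwise limits. We have $\Pr(X_L+Z>x)\to a+b\Pr(X+Z>x)$. So, for $p\in(a,a+b)$, the quantile $q_{X_L+Z}(p)$ tends to $q_{X+Z}((p-a)/b)$.

For $p\notin[a,a+b]$, choose $y\ne0$ with $b\mathbf 1\{y<0\}+(1-b)\Pr(N+c>y)=p$. Exponential decay of the tails of $X+Z$ and Taylor's formula give
$$\Pr(X_L+Z>Ly+t)=p-K(t-\mathbb EZ)/L+o(1/L),$$
where $K>0$. Hence $q_{X_L+Z}(p)=Ly+\mathbb EZ+o(1)$. The same limits hold with $Z=0$. As $dg$ has no atoms, (5) follows.

Since $\mathbb EZ_z$ is linear in $z$, (5) shows that $Y_\psi(X+Z_z)$ is midpoint convex. Letting $\delta\to0$ gives the same for $X=X_0$. This property is preserved when we average $\psi$ over $a$, using a smooth density with compact support in $(0,1-b)$. The averaged $\psi$ is smooth on $[0,1]$. If every such average is a convex quadratic, then so is $g$, by taking limits. We may therefore assume that $\psi$ is smooth.

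*Step 3: the weighting is quadratic.* Let $X_0$ be uniform on $\{1,\dots,m\}$, with $p_k=\Pr(X_0=k)$ and $S_k=\Pr(X_0>k)$. For integer valued $X$,
$$Y_\psi(X)=\sum_{k\ge0}[\psi(\Pr(X>k))-\psi(0)]+\sum_{k<0}[\psi(\Pr(X>k))-\psi(1)].$$
Take streams with zero drift and finitely many integer jump sizes. Then $Y_\psi(X_0+Z_z)$ is a smooth convex function of the intensities. Its Hessian at zero intensity is thus nonnegative. In other words, for every finitely supported sequence $d$ with sum zero,
$$\sum_k\psi''(S_k)(d*S)_k^2+\sum_k\psi'(S_k)(d*d*S)_k\ge0,$$
where $*$ denotes convolution. Put $d_j=e_j-e_{j-1}$, for any finitely supported real sequence $e$. Let $\tau_k=\psi'(S_k)-\psi'(S_{k+1})$, which vanishes outside $\{0,\dots,m-1\}$. Summation by parts gives
$$\sum_k\tau_k(e*e*p)_k\le\sum_k\psi''(S_k)(e*p)_k^2.\tag{6}$$

Let $K=\max|\psi''|$, and let hats denote Fourier series. By Parseval's identity, (6) implies
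$$\int_{-\pi}^{\pi}\hat e^{\,2}\,\hat p\,\overline{\hat\tau}\le K\int_{-\pi}^\pi|\hat e|^2|\hat p|^2 .$$
By density, this holds for all real square summable $e$. We may then choose the modulus and the phase of $\hat e$ freely on $(0,\pi)$. Hence $|\hat p||\hat\tau|\le K|\hat p|^2$, and by continuity $|\hat\tau|\le K|\hat p|$ everywhere.

But $\hat p$ vanishes at all $m$th roots of unity other than $1$. So $\hat\tau$ does too, which forces $\tau_0=\dots=\tau_{m-1}$. Thus $\psi'(0),\psi'(1/m),\dots,\psi'(1)$ is an arithmetic progression for every $m$, and $\psi'$ is affine. Taking $e$ to be a distant unit mass in (6) shows that $\psi''\ge0$. Hence $g=g_\lambda$ with $\lambda\ge0$, and monotonicity gives $\lambda\le1$.

*Step 4: the utility.* Let $\beta\ge0$ be the limiting slope of $u$ at $+\infty$. Let $X_L$ equal $0$ with probability $b$, and be uniform on $[L,2L]$ otherwise. Apply (4) and let $L\to\infty$. By dominated convergence, after subtracting a constant that does not depend on $z$, $U(X_L+Z_z)$ tends to
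$$U_b(z)=\beta g(1-b)\,\mathbb EZ_z+bA(z)+O(b^2),\qquad A(z)=(1+\lambda)\mathbb Eu(Z_z).$$
The error term is locally uniform in $z$, and $U_b$ satisfies the midpoint inequality in (3).

If $\beta=0$, divide by $b$ and let $b\to0$. Then $A$ satisfies the same inequality, so $u$ is exponential by Theorem 5.

If $\beta>0$, take streams $z,z'$ with the same mean. Lower their drifts by $bA(z)/(\beta g(1-b))$ and $bA(z')/(\beta g(1-b))$, respectively. Their values under $U_b$ now agree up to $O(b^2)$. Comparing the terms of order $b$ in (3) gives $2A((z+z')/2)\le A(z)+A(z')$.

In particular, $A$ is convex in $t$ along the streams with drift $x$ and intensity $t$ at each of $\pm h$. Its second derivative at $t=0$ is $1+\lambda$ times the central fourth difference of $u$ at $x$. So the nonnegative function $k_h$, defined in the proof of Theorem 5, is concave along each progression $x+h\mathbb Z$. It is therefore constant there. A positive constant would make the increments of $u$ eventually negative. Hence $k_h=0$, and $u$ is linear. □

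**Remark 1** Theorem 6 excludes conditional value-at-risk, other than the mean, and all inverse S-shaped weightings. The threshold can also be finite and positive. Take exponential utility and a convex, nonquadratic $g$ whose slopes lie in $[a,b]$, where $a>0$. The certainty equivalent then lies between $C_\alpha-\alpha^{-1}\ln b$ and $C_\alpha-\alpha^{-1}\ln a$. Its gap satisfies $0<\Delta\le\alpha^{-1}\ln(b/a)$.

## 6 A Faster Algorithm for the Rank-Dependent Family

For $C_{\alpha,\lambda}$, we can remove the restriction to moderate portfolios. We can also output a single portfolio, with a polynomial degree that does not depend on the accuracy.

**Theorem 7** *Fix rational $\alpha\ge0$ and $\lambda\in(0,1]$. For each $\epsilon\in(0,1)$, using $2^{O(1/\epsilon^3)}n\log(2n)$ nominal problems, each constructed in polynomial time, we can find $s\in\mathcal S$ such that, for all $s^*\in\mathcal S$,*
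$$C_{\alpha,\lambda}(\tilde\pi(s))\ge C_{\alpha,\lambda}(\tilde\pi(s^*))-\epsilon\big[C_\alpha(\tilde\pi(s^*))-C_{\alpha,\lambda}(\tilde\pi(s^*))\big].$$

When all returns are nonpositive, this is a $(1+\epsilon)$-approximation of the minimum certainty equivalent cost, and the nominal costs can be taken to be nonnegative. It thus applies to mean-Gini shortest paths, matchings and minimum cuts with independent costs.

Let $1/\epsilon\ge6$ be an integer. Write $h_i=h_{\tilde r_i}$, $\Gamma_i=\Gamma(\tilde r_i)$ and $f_i=-\ln\max\{h_i,\epsilon^2/e\}$. For a scale $R>0$, let $I_0=\{\xi:\omega(\xi)\le\epsilon/R\}$, and let $I_1$ be its complement.

A *profile* is a step function $\eta$ on $[-1/(\epsilon R),1/(\epsilon R)]$, extended by zero. Its steps have width $\epsilon^2/R$, its values lie in $\{0,\epsilon^2,2\epsilon^2,\dots,1\}$, and adjacent values differ by at most $3\epsilon^2$. There are $2^{O(1/\epsilon^3)}$ profiles. For a profile $\eta$ and a number $\gamma\ge0$, define the affine functions
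$$\begin{aligned}\Lambda(s)&=\sum_is_i\int_{I_0}(1-h_i)\,d\mu+\int_{I_1}\Big[1-\eta\Big(1-\ln\eta-\sum_is_if_i\Big)\Big]d\mu,\\ \ell(s)&=\sum_is_iC_\alpha(\tilde r_i)-\phi(\gamma)-\phi'(\gamma)\big(\Lambda(s)-\gamma\big),\end{aligned}$$
where $0\ln0=0$.

**Algorithm Tangent**

1. Maximize the total return using only deterministic projects, if this is feasible. Record the value.
2. Consider each power of two $R$ that lies in $[\Gamma_i/2,4n\Gamma_i]$ for some $i$ with $\Gamma_i>0$. Retain all projects with $\Gamma_j\le R$, and none with $\Gamma_j>2R$.
3. For each such $R$, each $\gamma\in\{0,\epsilon R,\dots,R\}$ and each profile, maximize $\ell$ over the feasible portfolios of retained projects. Record the value.
4. Output the portfolio with the largest recorded value.

Projects are excluded by giving them large negative weights.

Proof of Theorem 7. We first show that each recorded value is a lower bound on the value of its portfolio. Let $h_s=\prod_{i:s_i=1}h_i$. On $I_0$, we use $1-h_s\le\sum_is_i(1-h_i)$. On $I_1$, we use
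$$h_s\ge\eta\Big(1-\ln\eta-\sum_is_if_i\Big).$$
If no selected $f_i$ is truncated, this is a tangent inequality for the exponential function. Otherwise, its right side is nonpositive. Hence $\Gamma(\tilde\pi(s))\le\Lambda(s)$. By Lemma 3 and the concavity of $\phi$, we obtain $\ell(s)\le C_{\alpha,\lambda}(\tilde\pi(s))$.

Now fix $s^*$, and write $h^*=h_{s^*}$ and $\Gamma^*=\Gamma(\tilde\pi(s^*))$. If $\Gamma^*=0$, Step 1 suffices. Otherwise, $\max_is_i^*\Gamma_i\le\Gamma^*\le\sum_is_i^*\Gamma_i$. So some scale satisfies $\Gamma^*\le R\le2\Gamma^*$, and it retains all projects of $s^*$. Choose $\gamma$ with $\gamma\le\Gamma^*\le\gamma+\epsilon R$.

On each step, let $\eta$ be the minimum of $h^*$, rounded down to a multiple of $\epsilon^2$. Since $h^*$ is $2R$-Lipschitz, $0\le h^*-\eta\le3\epsilon^2$ on the steps. In particular, $\eta$ is a profile.

On $I_0$, Lemma 3 gives $1-h^*\le3R\omega\le1/2$. Hence
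$$\sum_is_i^*(1-h_i)\le-\ln h^*\le(1-h^*)+9R^2\omega^2 .$$
As $I_0$ has length at most $2\epsilon/R$, it contributes at most $3\epsilon R$ to $\Lambda(s^*)-\Gamma^*$.

On $I_1$, we have $\sum_is_i^*f_i\le-\ln\eta$ wherever $\eta>0$. The contribution of $I_1$ is thus at most $\int_{I_1}(h^*-\eta)\,d\mu$. Since $\mu(I_1)\le R/\epsilon$ and $\mu(\{|\xi|>1/(\epsilon R)\})\le\epsilon R$, this is at most $4\epsilon R$. Using $\phi'\le\lambda$, we conclude that
$$\ell(s^*)\ge C_{\alpha,\lambda}(\tilde\pi(s^*))-8\lambda\epsilon R .$$

It remains to compute $\ell$. The numbers $C_\alpha(\tilde r_i)$, $\Gamma_i$ and $h_i(\xi)$ are given by finite sums of elementary functions. A nonzero $\Gamma_i$ is at least $2^{-P}$, where $P$ is polynomial in the input size. The integral over $I_0$ equals $\Gamma_i$ minus the corresponding integral over $I_1$.

For retained projects, $h_i$ is $4R$-Lipschitz. After scaling $\xi$ by $R$, the integrands on $I_1$ are therefore piecewise Lipschitz with constants polynomial in $1/\epsilon$, and they decay as $\xi^{-2}$. Riemann sums with polynomially many terms approximate each coefficient of $\ell$ from below, within $\lambda\epsilon R/(n+1)$. This keeps the lower bounds valid and loses at most another $\lambda\epsilon R$.

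Since $\lambda\alpha\Gamma^*\le1$, we have $\lambda\Gamma^*\le2\phi(\Gamma^*)$. The total loss is at most $9\lambda\epsilon R\le36\epsilon\,\phi(\Gamma^*)$. Rescaling $\epsilon$ completes the proof. □

## 7 Concluding Remarks

For independent returns and benchmarks on a bounded scale, we have shown that the blending gap is the exact price of relying on a nominal solver, for every monotone, continuous and risk averse criterion. Both the algorithm and the lower bound reduce the problem to one question: whether a mixture of types of small projects can be better than every pure type.

The results have three implications for the choice of a model. First, a planner who wants a satisficing measure generated by a concave utility, and a method that works with any nominal solver, has no nontrivial alternative to the entropic measure. Second, such a planner can still depart from expected utility, by using a quadratic probability weighting. This weighting also represents loss aversion around an expectations-based reference point (Masatlioglu and Raymond 2016). Third, the mean-Gini model admits an efficient approximation scheme whenever the nominal problem is easy, whereas conditional value-at-risk does not.

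Several questions remain. Our algorithms assume independent returns with known distributions, and it would be useful to find the corresponding thresholds under correlation and ambiguity. The lower bounds hold without risk aversion, but the matching algorithm uses it. The exact threshold is also open for particular classes of constraints, such as prerequisite instances. Finally, we do not know whether the mean-Gini model admits a fully polynomial scheme with a nominal oracle.
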